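\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{counterex}[theorem]{Counter-Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Conditions for size-independent convergence\\ of the normalized HOTS algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tomlin's HOTS algorithm ranks web pages by the dual variables of a maximum entropy flow. Fercoq proved that it converges, saw it slow down on large crawls, and proposed a normalized version for which his experiments showed no such trend. We give the theory behind these observations.

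We introduce a number $\nu\in[0,1]$ that measures how many surfers can follow a few links without crowding into hubs. If $\nu>0$, normalized HOTS, started from the uniform vector, finds every score to relative accuracy $\varepsilon$ in $\log_2\log\Delta+(2/\nu)^C\log(2/\varepsilon)$ iterations. Here $\Delta\ge3$ bounds the in-degrees and $C$ depends only on the teleportation parameter. For the variant with an extra node for dangling pages, the same bound holds with $\nu$ replaced by the fraction of such pages, assumed positive. The term $\log_2\log\Delta$ is attained on graphs where the PageRank iteration needs $\Omega(\log\Delta)$ steps. Some condition is necessary: the spectral gap can be of order $n^{-1/2}$ on $n$ pages, and among graphs with an isolated pair of mutually linked pages it is bounded below if and only if $\nu$ is.

When the mean degree is bounded above and $\nu$ is bounded below, we show that only dense subgraphs can shrink the gap of Tomlin's original algorithm by more than a factor $\log^2n$. Finally, on locally convergent graphs with $\nu$ bounded below, the normalized scores have a limit law. For the Galton--Watson limit with independent in- and out-degrees and in-degree tail index $\tau>1$, this law has tail index $2\tau$.
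\end{abstract}

\section{Introduction}

A link-based ranking is practical on the web when the number of iterations needed to compute it hardly depends on the graph. PageRank~\cite{BP} has this property, because the second eigenvalue of the Google matrix is at most the damping factor~\cite{HK}. HITS, in contrast, can be very slow~\cite{PP}.

Tomlin~\cite{Tomlin} proposed to let the surfers choose their links so as to maximize the entropy of their flow. A prescribed amount $1-\alpha$ of this flow goes through a teleportation node. The exponentials of the dual variables are the HOTS scores, and they are computed by a nonlinear fixed point iteration. Fercoq~\cite{Fercoq} proved that this iteration converges linearly when the flow problem is strictly feasible. His rate is the second eigenvalue of a Jacobian at the unknown solution. On crawls of about $1.5\cdot10^3$, $4\cdot10^5$ and $2\cdot10^7$ pages, he measured the rates $0.946$, $0.995$ and $0.9994$. He then divided each row of the adjacency matrix by its sum, and obtained $0.906$, $0.988$ and $0.96$. He left the theoretical validation of this \emph{normalized HOTS algorithm} open~\cite[Sec.~7]{Fercoq}. The question is whether a maximum entropy ranking can be computed, like PageRank, at a rate that does not depend on the size of the web.

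Later work has dealt with the closely related matrix balancing problem. The bounds for coordinate descent in~\cite{ORY,AP,CAD} are polynomial in $1/\varepsilon$ and control an aggregate residual. The algorithms of~\cite{CMTV} are polylogarithmic in $1/\varepsilon$ but rely on Laplacian solvers. None of these results bounds the number of HOTS iterations.

In this paper, we answer the question in terms of an explicit number $\nu$ (Definition~\ref{def:nu}). It is computed with $\lfloor\alpha/(1-\alpha)\rfloor$ matrix-vector products, and it is positive exactly when the normalized HOTS vector exists. Our main result, Theorem~\ref{thm:main}, is that if $\nu>0$, then
\[
\log_2\log\Delta+(2/\nu)^{C}\log(2/\varepsilon)
\]
iterations from the uniform vector give \emph{every} score with relative error at most $\varepsilon\in(0,1)$. Here $\Delta\ge3$ bounds the in-degrees and $C$ depends only on $\alpha$. The number $\nu$ is bounded below, for instance, on graphs without dangling pages whose in-degrees have a bounded moment of some order $\tau>1$. Fercoq also describes a variant with a node that collects the flow of the dangling pages. For that variant, a positive fraction of dangling pages replaces $\nu$, and nothing else is assumed about the graph. The term $\log_2\log\Delta$ is attained on graphs with $\nu\ge1/4$, on which the PageRank iteration needs $\Omega(\log\Delta)$ steps for the same guarantee (Proposition~\ref{prop:lower}).

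The unconditional statement is false: on a star with two extra edges, the spectral gap is of order $n^{-1/2}$ (Counter-Example~\ref{cex:star}). The quantity that governs the rate is the Lagrange multiplier $c$ of the teleportation constraint. The gap is always at least $c/C$, and it is at most $c$ if the graph has an isolated pair of mutually linked pages (Theorem~\ref{thm:gap}). This is an analogue of the theorem of Haveliwala and Kamvar~\cite{HK}. As $c$ and $\nu$ are polynomially related (Theorem~\ref{thm:cnu}), a lower bound on $\nu$ is necessary and sufficient on such graphs.

Two further results complete the picture. For bounded mean degree and $\nu$ bounded below, the inverse gap of Tomlin's algorithm is at most of order $\Gamma+\log^2n$, where $\Gamma$ is the largest density of a subgraph, and the term $\Gamma$ is needed (Theorem~\ref{thm:classical}). Thus what normalization removes is mainly the effect of dense subgraphs. We also prove analogues of the local limit theorem~\cite{GHL} and of the power law theorem~\cite{CLO} for PageRank, the latter for Galton--Watson limits with independent degrees (Theorems~\ref{thm:local} and~\ref{thm:tail}). PageRank has the tail index of the in-degree there, whereas normalized HOTS has twice this index.

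Our exponents $C$ are large and have not been optimized. The bounds identify what the rate depends on, and are not numerical predictions.

Section~\ref{sec:algo} defines the algorithms. Section~\ref{sec:fixed} treats a fixed multiplier, and Section~\ref{sec:nu} relates the multiplier to the graph. Sections~\ref{sec:global} and~\ref{sec:gap} give the global and the asymptotic rates. Section~\ref{sec:classical} is about Tomlin's algorithm and Section~\ref{sec:limit} about the law of the scores.

\section{The HOTS algorithms}\label{sec:algo}

We fix $\alpha\in(1/2,1)$ and set
\[
\gamma=\frac{1-\alpha}{2\alpha-1},\qquad \ell=\Big\lfloor\frac{\alpha}{1-\alpha}\Big\rfloor,\qquad\text{so that}\qquad \ell-1\le\frac1\gamma<\ell .
\]
The letter $C$ denotes constants that depend only on $\alpha$ and may change from line to line. Functions of vectors act entrywise.

The pages are $[n]=\{1,\dots,n\}$, with $n\ge2$, and $A\ne0$ is the adjacency matrix. A page is \emph{dangling} if it has no outlink. Let $f$ be the indicator vector of the dangling pages and $\phi=\frac1n\sum_if_i$. Let $M$ be obtained by dividing each nonzero row of $A$ by its sum. We consider a matrix $B$ on a node set $V$ in three cases.
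\begin{itemize}
\item[(T)] \emph{Tomlin's algorithm}: $V=[n]$ and $B=A$.
\item[(N)] \emph{Normalized HOTS}: $V=[n]$ and $B=M$. In Sections~\ref{sec:fixed}--\ref{sec:gap}, $M$ may be any nonzero nonnegative matrix with $M\one\le\one$.
\item[(D)] \emph{Normalized HOTS with a node $0$ for dangling pages}: $\phi>0$, $V=[n]\cup\{0\}$ and $B=\left[\begin{smallmatrix}M&f\\ \one^T&2\end{smallmatrix}\right]$.
\end{itemize}
The iteration displayed in~\cite[Sec.~7]{Fercoq} is case (N), while the flow problem stated there is case (D). In that problem, the two arcs between node $0$ and the teleportation node must carry equal flows, so we have merged them into a loop of weight $2$.

For a positive vector $y=e^p$ indexed by $V$, let
\[
W(y)=\frac1n\sum_{i,j\in V}B_{ij}\frac{y_i}{y_j},\qquad S_\pm(y)=\frac1n\sum_{i\in[n]}y_i^{\pm1},\qquad
\theta(p)=\log W+\gamma\log S_++\gamma\log S_- .
\]
Up to an increasing affine change, $\theta$ is the dual function of the flow problem after elimination of the scalar multipliers~\cite[Sec.~4]{Fercoq}. It is convex and invariant under the addition of constants. If $p$ minimizes $\theta$, then $e^p$ is a \emph{HOTS vector}. Put $\chi_i=1$ for pages and $\chi_0=0$.

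\begin{algorithm}
\caption{HOTS algorithm for the matrix $B$}\label{alg:hots}
Let $y^0=\one$. For $k\ge0$ and all $i\in V$, set
\[
y^{k+1}_i=\left(\frac{(B^Ty^k)_i+\gamma\chi_iW(y^k)/S_-(y^k)}{(B(y^k)^{-1})_i+\gamma\chi_iW(y^k)/S_+(y^k)}\right)^{1/2}.
\]
\end{algorithm}

One step of the algorithm is a homogeneous map of degree one. We call $y$ \emph{centered} if $S_+(y)=S_-(y)$. Every positive vector has a unique centered multiple. For centered $y$ we write $S$ for the common value, which is at least $1$ by the Cauchy--Schwarz inequality, and we call
\[
c=c(y)=\gamma W/S
\]
the \emph{teleportation weight}. The algorithm sends a centered $y$ to $G_{c(y)}(y)$, where
\[
G_c(y)_i=\left(\frac{(B^Ty)_i+c\chi_i}{(By^{-1})_i+c\chi_i}\right)^{1/2}=y_i\sqrt{I_i/O_i}.
\]
Here the flows, outflows and inflows are
\[
\rho_{ij}=B_{ij}y_i/y_j,\qquad O_i=\sum_j\rho_{ij}+c\chi_iy_i,\qquad I_i=\sum_j\rho_{ji}+c\chi_i/y_i .
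\]
At a centered $y$, differentiation gives $nW\,\partial_i\theta=O_i-I_i$ and $nW\,x^T\nabla^2\theta\,x=H(x)$, where
\begin{equation}\label{eq:H}
H(x)=\sum_{i,j\in V}\rho_{ij}(x_i-x_j-\mu)^2+\sum_{i\in[n]}cy_i(x_i-m_+)^2+\sum_{i\in[n]}\frac c{y_i}(x_i-m_-)^2 .
\end{equation}
The numbers $\mu,m_+,m_-$ are the weighted means that minimize the three sums. The form $H$ vanishes only on constant vectors. So there is at most one centered HOTS vector, and it is characterized by $O=I$. At this vector we write $d_i=O_i=I_i$.

Fercoq showed that $\theta$ does not increase along the iteration. We need the size of the decrease.

\begin{lemma}\label{lem:descent}
Let $y=e^p$ be centered, $c=c(y)$ and $G_c(y)=e^{p+\delta}$. Then $\theta(p)-\theta(p+\delta)\ge\mathcal D/(2nW)$, where
\[
\mathcal D=\sum_{i,j\in V}\rho_{ij}(e^{\delta_i}-e^{-\delta_j})^2+c\sum_{i\in[n]}\big(y_i(e^{\delta_i}-1)^2+y_i^{-1}(e^{-\delta_i}-1)^2\big).
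\]
\end{lemma}

\begin{proof}
Keep $c$ fixed and let $\Phi=W+c(S_++S_-)$. Since $\log t\le t-1$ and $\gamma/S=c/W$, we have $\theta(p+\delta)-\theta(p)\le(\Phi(e^{p+\delta})-\Phi(y))/W(y)$. Apply $2st=s^2+t^2-(s-t)^2$ to the products $e^{\delta_i}e^{-\delta_j}$ and $e^{\pm\delta_i}\cdot1$. This gives
\[
2n\Phi(e^{p+\delta})=\sum_{i\in V}(O_ie^{2\delta_i}+I_ie^{-2\delta_i})+c\sum_{i\in[n]}(y_i+y_i^{-1})-\mathcal D .
\]
As $e^{2\delta_i}=I_i/O_i$, the first sum is $\sum_i(I_i+O_i)$. So the right-hand side is $2n\Phi(y)-\mathcal D$.
\end{proof}

\section{The iteration with a fixed teleportation weight}\label{sec:fixed}

In case (N), the map $G_c$ is a contraction whose factor does not depend on the graph. We use Thompson's metric (see~\cite{LN}) on a translate of the positive cone.

\begin{theorem}\label{thm:contraction}
Consider case (N). Let $c>0$, $g=c/(2+3c)$ and $\sigma=c/(1+c)$. The map $G_c$ preserves $(g,\infty)^n$ and is a $(1-g)$-contraction there for the metric $\norm{\log(y-g\one)-\log(y'-g\one)}_\infty$. It has a unique positive fixed point $y^c$. This vector is centered and satisfies
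\begin{equation}\label{eq:fixedbounds}
y^c\ge\sigma\one,\qquad \frac1n\sum_i(y_i^c)^2\le\sigma^{-2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $y\in(g,\infty)^n$. Fix $i$ and put $v=(M^Ty)_i$, $u=(My^{-1})_i$ and $t=1/G_c(y)_i$. We have $G_c(y)_i^2\ge c/(c+1/g)>g^2$, because $g<c/2$ and $g<1/3$. So the domain is preserved.

The Jacobian of $\log\circ\,G_c\circ\exp$ has entries
\begin{equation}\label{eq:P}
P_{ij}=\frac12\left(\frac{M_{ji}y_j}{v+c}+\frac{M_{ij}/y_j}{u+c}\right).
\end{equation}
Since $M\one\le\one$, we have $(My^{-2})_i\ge u^2$. Also $1/(v+c)=t^2/(u+c)$. Hence
\[
\sum_jP_{ij}\Big(1-\frac g{y_j}\Big)\le\frac12\left(\frac v{v+c}+\frac{u-gu^2}{u+c}\right)=1-\frac{c(1+t^2)+gu^2}{2(u+c)} .
\]
The inequalities $2(1+t)u\le u^2+2(1+t^2)$ and $2(1+t)\le3(1+t^2)$ give
\[
2g(1+t)(u+c)\le gu^2+g(2+3c)(1+t^2)=gu^2+c(1+t^2).
\]
Therefore
\begin{equation}\label{eq:super}
\sum_jP_{ij}\Big(1-\frac g{y_j}\Big)\le1-g(1+t)\le(1-g)\Big(1-\frac g{G_c(y)_i}\Big).
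\end{equation}
In the coordinates $\log(y-g\one)\in\mathbb R^n$, this says that the Jacobian, which is nonnegative, has row sums at most $1-g$. So $G_c$ is a contraction, and it has a unique fixed point in $(g,\infty)^n$.

The least entry $b$ of any positive fixed point satisfies $b^2\ge c/(c+1/b)$, that is, $b+cb^2\ge c$. Thus $b\ge\sigma>g$, which proves uniqueness. Summing $O_i=I_i$ over $i$ shows that $y^c$ is centered. Finally, $(y_i^c)^2\le1+(M^Ty^c)_i/c$. The quadratic mean $s\ge1$ of $y^c$ therefore satisfies $s^2\le1+s/c$, so $s\le1+1/c=1/\sigma$.
\end{proof}

Two difficulties remain. The weight $c$ selected by the flow constraint may be small. Moreover, Algorithm~\ref{alg:hots} updates its multipliers at each step, so the contraction does not apply to it.

\section{The teleportation weight and the graph}\label{sec:nu}

\begin{definition}\label{def:nu}
Let $w_j=\max(1,\sum_iM_{ij})$ and $\hat M_{ij}=M_{ij}/w_j$. We set
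\[
\nu=\frac1n\one^T\hat M^\ell\one\in[0,1].
\]
\end{definition}

Consider a surfer who starts at a uniform page, follows $M$, and is admitted to page $j$ with probability $1/w_j$. Then $\nu$ is the probability that this surfer completes $\ell$ steps. The row sums and the column sums of $\hat M$ are at most $1$. We write $\bar D=\frac1n\sum_{i,j}A_{ij}$ for the mean degree.

\begin{lemma}\label{lem:sublevel}
Let $y$ be centered with $\theta(\log y)\le\theta(0)$. Then $W\le W(\one)$ and $c\le\gamma W(\one)$. Assume moreover that $\nu>0$ in cases (T) and (N). Then $S$, $1/W$ and $1/c$ are at most
\[
\big((2+\bar D)/\nu\big)^C\ \text{in case (T)},\qquad(2/\nu)^C\ \text{in case (N)},\qquad(2/\phi)^C\ \text{in case (D)}.
\]
In case (D), the same bound holds for $y_0$ and $1/y_0$. Under these assumptions a HOTS vector exists.
\end{lemma}

\begin{proof}
The hypothesis reads $WS^{2\gamma}\le W(\one)$, and $S\ge1$ gives the first two bounds. Note that $W(\one)$ equals $\bar D$ in case (T), is at most $1$ in case (N), and is at most $4$ in case (D).

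In cases (T) and (N), give the walk $(i_0,\dots,i_\ell)$ the mass $\frac1n\prod_t\hat M_{i_ti_{t+1}}$. The total mass is $\nu$. The marginals of $i_0$ and $i_\ell$ are at most $1/n$, and that of $(i_t,i_{t+1})$ is at most $B/n$. On each walk, the $\ell+2$ numbers $1/y_{i_0},\,y_{i_0}/y_{i_1},\dots,y_{i_{\ell-1}}/y_{i_\ell},\,y_{i_\ell}$ have product $1$. H\"older's inequality gives
\[
\nu^{\ell+2}\le W^\ell S^2 .
\]
Hence $S^{2(\gamma\ell-1)}\le W(\one)^\ell\nu^{-\ell-2}$. Since $\gamma\ell>1$, this bounds $S$, and then $1/W$ and $1/c$.

In case (D), each dangling page $i$ contributes $y_i/y_0+y_0/y_i\ge2$ to $nW$. So $W\ge2\phi$ and $S^{2\gamma}\le2/\phi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dang}
\frac1n\sum_if_iy_i^{\pm1}\ge\phi^2/S .
\end{equation}
The arcs out of and into node $0$ thus give $W\ge y_0S$ and $W\ge\phi^2/(Sy_0)$.

In all cases the centered sublevel set is compact, so $\theta$ attains its minimum.
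\end{proof}

\begin{theorem}\label{thm:cnu}
In case (N), a HOTS vector exists if and only if $\nu>0$. Its teleportation weight then satisfies
\[
(\nu/2)^C\le c\le\gamma\qquad\text{and}\qquad\nu\ge(2+1/c)^{-C}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sublevel}, it remains to prove the last inequality when a centered HOTS vector $y$ exists. In this proof $\lesssim$ hides factors $(2+1/c)^C$. We have $c\le\gamma$ and $y=y^c$. With $u=My^{-1}$, the bound~\eqref{eq:fixedbounds} gives $u_i\le1/\sigma$, and the fixed point equation gives $w_i\lesssim y_i^2$.

Let $\Pi_{ij}=\rho_{ij}/d_i=M_{ij}/(y_j(u_i+c))$. Its row sums are at most $1-\zeta$, where $\zeta=c/(c+1/\sigma)$. The numbers $T_k=\frac cn(y^{-1})^T\Pi^k\one$ therefore satisfy $T_{k+1}\le(1-\zeta)T_k$, and $T_0=cS=\gamma W$. Flow conservation reads $d^T=c(y^{-1})^T+d^T\Pi$. Hence $\sum_{k\ge0}T_k=\frac1n\sum_id_i=T_0+W$. As $\ell-1\le1/\gamma$, we get
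\[
\frac{T_\ell}\zeta\ge\sum_{k\ge\ell}T_k\ge\frac{T_0}\gamma-(\ell-1)(1-\zeta)T_0\ge\frac{\zeta T_0}\gamma\ge\frac{\zeta c}\gamma .
\]
So $1\lesssim T_\ell$. On the other hand, $c/y_i\lesssim1$ and $\Pi_{ij}\lesssim(M_{ij}\hat M_{ij})^{1/2}$. The Cauchy--Schwarz inequality over walks gives $T_\ell^2\lesssim(\frac1n\one^TM^\ell\one)\,\nu\le\nu$.
\end{proof}

A lower bound on $\nu$ is a mild requirement.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(i)] If $M\one=\one$ and $\frac1n\sum_jw_j^\tau\le L^\tau$ for some $\tau>1$, then $\nu$ is at least a positive number depending only on $\alpha$, $\tau$ and $L$.
\item[(ii)] If $M_{ii}\ge1/2$ for all $i$, then $\nu\ge4^{-\ell}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $q^t=(\hat M^T)^t\one\le\one$, and let $\nu_t$ be the mean of its entries, so that $\nu_0=1$ and $\nu_\ell=\nu$. Since $M\one=\one$, H\"older's inequality gives $\nu_t=\frac1n\sum_jw_jq_j^{t+1}\le L\,\nu_{t+1}^{1-1/\tau}$.

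(ii) The constant walks give $\nu\ge\frac1n\sum_j(2w_j)^{-\ell}$. The mean of $w$ is at most $2$, and we conclude by Jensen's inequality.
\end{proof}

By (ii), replacing $M$ by its average with the identity makes the next theorem apply to every graph, with constants depending only on $\alpha$. This replacement does change the scores.

\section{Global convergence of normalized HOTS}\label{sec:global}

Let $\Delta=\max(3,w_1,\dots,w_n)$. For a graph, this is at most the larger of $3$ and the maximal in-degree.

\begin{theorem}\label{thm:main}
Let $\eta=\nu$ in case (N) and $\eta=\phi$ in case (D), and assume that $\eta>0$. Then Algorithm~\ref{alg:hots} converges to a HOTS vector $y^\infty$. With $K=(2/\eta)^C$ and $k_0=\lceil\log_2\log\Delta\rceil$,
\[
\max_{i\in V}\Big|\log\frac{y_i^k}{y_i^\infty}\Big|\le Ke^{-(k-k_0)/K}\qquad\text{for all }k\ge k_0 .
\]
\end{theorem}

The first $k_0$ steps bring all scores within a bounded factor of their limits. An error bound argument in the manner of Luo and Tseng~\cite{LT} then gives convergence in mean square. This controls the multipliers, and a contraction in the sup-norm finishes the proof.

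\begin{proof}
Write $X\lesssim Y$ for $X\le(2/\eta)^CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Terms that involve node $0$ are to be omitted in case (N). Let $z^k$ be the centered multiple of $y^k$, and let $c_k=c(z^k)$. Then
\[
z^{k+1}=G_{c_k}(z^k)/t_k,\qquad y^k=t_0\cdots t_{k-1}z^k,
\]
where $t_k^2$ is the ratio $S_+/S_-$ at $G_{c_k}(z^k)$. Let $z^*$ be the centered HOTS vector and $c_*=c(z^*)$. By Lemmas~\ref{lem:descent} and~\ref{lem:sublevel}, the quantities $W$, $S$, $c$ and $z_0$ are $\asymp1$ at every $z^k$ and at $z^*$.

\emph{Step 1: a lower bound on the scores.} Put $G=G_{c_k}(z^k)$. Since $S_+S_-\ge1$ and $M\one\le\one$,
\[
t_k^2\le S_+(G)^2\le\frac1n\sum_{i\in[n]}G_i^2\le1+\frac{S(z^k)+z^k_0}{c_k}\lesssim1 .
\]
Let $b_k=\min_{i\in[n]}z_i^k\le1$. For a page $i$, the denominator of $G_i^2$ is $\lesssim1/b_k$ and its numerator is at least $c_k$. So $b_{k+1}\ge\sqrt{b_k}/K_1$ for some $1\le K_1\lesssim1$. As $b_0=1$, induction gives $b_k\ge K_1^{-2}$. The denominators of the pages are therefore $\asymp1$. Hence $G_i\gtrsim1$ on pages, $t_k\asymp1$, and
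\begin{equation}\label{eq:sqrt}
z_i^{k+1}\asymp\big(1+(M^Tz^k)_i\big)^{1/2},\qquad z_i^*\asymp\big(1+(M^Tz^*)_i\big)^{1/2}\qquad(i\in[n]).
\end{equation}
For $z^*$ the argument is the same, because its least entry on pages satisfies $b\ge\sqrt b/K_1$.

\emph{Step 2: the first $k_0$ iterations.} Let $h^k=\log z^k-\log z^*$ and $E_k=\max_{i\in[n]}\abs{h_i^k}$. By~\eqref{eq:sqrt}, $1\lesssim z_i^*\lesssim\Delta$. So for some $K_2\lesssim1$ we have $E_0\le\log\Delta+\log K_2$ and $E_{k+1}\le E_k/2+\log K_2$. It follows that $z_i^k\asymp z_i^*$ for all $i\in V$ and $k\ge k_0$. We assume $k\ge k_0$ from now on.

\emph{Step 3: convergence in mean square.} Put $\pi_i=z_i^*/n$ for pages and $\pi_0=1$, so that $\sum_i\pi_i\asymp1$. Let
\[
\norm x_\pi^2=\sum_{i\in V}\pi_ix_i^2,\qquad[x]=\min_{m\in\mathbb R}\norm{x-m\one}_\pi .
\]
Let $\theta_k=\theta(\log z^k)$, $\theta_*=\min\theta$ and $\delta=\log G-\log z^k$. By Steps 1 and 2, $e^{\abs{\delta_i}}\lesssim1$ for all $i\in V$. We claim that
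\begin{equation}\label{eq:three}
\norm\delta_\pi^2\lesssim\theta_k-\theta_{k+1},\qquad\abs{\partial_i\theta(\log z^k)}\lesssim\pi_i\abs{\delta_i},\qquad[h^k]^2\lesssim\theta_k-\theta_* .
\end{equation}

The first estimate comes from Lemma~\ref{lem:descent}. The terms $c_kz_i^k(e^{\delta_i}-1)^2$ of $\mathcal D$ control the pages. For node $0$, we use
\[
\mathcal D\gtrsim\sum_{j\in[n]}\frac1{z_j^k}\big((e^{\delta_0}-e^{-\delta_j})^2+(e^{-\delta_j}-1)^2\big)\gtrsim n\delta_0^2 .
\]

The second estimate holds because $nW\partial_i\theta=O_i(1-e^{2\delta_i})$ and $O_i\lesssim n\pi_i$ by Step 1.

For the third, consider~\eqref{eq:H} at $z^*$. Its middle sum is $\gtrsim n\sum_{i\in[n]}\pi_i(x_i-m_+)^2$. In case (D), both arcs between node $0$ and a dangling page $i$ carry a flow $\gtrsim1/z_i^*$, and $(a-\mu)^2+(-a-\mu)^2\ge2a^2$ for all $a$. With~\eqref{eq:dang}, this gives
\[
H(x)\gtrsim\sum_i\frac{f_i}{z_i^*}\big((x_i-x_0)^2+(x_i-m_+)^2\big)\gtrsim n(x_0-m_+)^2 .
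\]
Thus $x^T\nabla^2\theta\,x\gtrsim[x]^2$ at $z^*$. This Hessian is a positive combination of three variances, whose weights change by factors $\asymp1$ on the segment from $\log z^*$ to $\log z^k$. The bound therefore holds on the whole segment, and Taylor's formula proves the third estimate.

As $\nabla\theta$ is orthogonal to $\one$, convexity and~\eqref{eq:three} give $[h^k]^2\lesssim\theta_k-\theta_*\lesssim\norm\delta_\pi[h^k]$. Hence
\[
\theta_k-\theta_*\lesssim\norm\delta_\pi^2\lesssim\theta_k-\theta_{k+1}.
\]
Also $\theta_0-\theta_*\lesssim1$ by Lemma~\ref{lem:sublevel}. So there is $r\in[1/2,1)$ with $1-r\gtrsim1$ such that
\[
[h^k]+\norm\delta_\pi\lesssim r^{k-k_0}.
\]

\emph{Step 4: the multipliers.} At points $y\asymp z^*$, the partial derivatives of $\log W$ and $\log S_\pm$ with respect to $\log y_i$ are $\lesssim\pi_i$ in absolute value. On such a box, these functions are Lipschitz for $\norm\cdot_\pi$ with constant $\lesssim1$. Let $m$ be the $\pi$-mean of $h^k$. The function $\log(S_+/S_-)$ equals $-2m$ at $e^{-m}z^k$ and $0$ at $z^*$. Hence $\abs m\lesssim[h^k]$, and so $\norm{h^k}_\pi\lesssim[h^k]$. The Lipschitz bounds now give
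\begin{equation}\label{eq:mult}
\abs{\log(c_k/c_*)}+\abs{\log t_k}+\abs{h_0^k}\lesssim r^{k-k_0}.
\end{equation}

\emph{Step 5: convergence of every score.} For a page $i$, the derivative of $\log G_c(y)_i$ with respect to $\log c$ is at most $1/2$ in absolute value. Its derivatives with respect to the $\log y_j$ are nonnegative, and their sum is at most
\[
1-\frac{c}{2((By^{-1})_i+c)} .
\]
Between $z^k$ and $z^*$ we have $(By^{-1})_i\lesssim1$. So we may increase $r$, keeping $1-r\gtrsim1$, to make this sum at most $r$ for $c=c_*$. By~\eqref{eq:mult}, $E_{k+1}\le rE_k+K_3r^{k-k_0}$ with $K_3\lesssim1$. Thus
\[
E_k\lesssim(k-k_0+1)r^{k-k_0}\lesssim r^{(k-k_0)/2}.
\]
Finally, \eqref{eq:mult} gives $\sum_{j\ge k}\abs{\log t_j}\lesssim r^{k-k_0}$. The theorem follows with $y^\infty=z^*\prod_{j\ge0}t_j$.
\end{proof}

\begin{proposition}\label{prop:lower}
For every large $N$, there is a graph with $2N$ pages, no dangling page, $\Delta=N$ and $\nu\ge1/4$, with the following property. In case (N), Algorithm~\ref{alg:hots} needs at least $\log_2\log N-C$ steps to bring all scores within a factor $2$ of a HOTS vector. The PageRank iteration $x^{k+1}=\alpha M^Tx^k+(1-\alpha)\one$, with $x^0=\one$, needs at least $\log N/\log(1/\alpha)-C$ steps to bring all scores within a factor $2$ of their limits.
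\end{proposition}

\begin{proof}
Take a path $v_0\to v_1\to\dots\to v_{N-1}$, a loop at $v_{N-1}$, and $N$ further pages that link to $v_0$. The walks inside the path give $\nu\ge1/4$ for large $N$. By~\eqref{eq:sqrt}, the entries of $z^k$ and $z^*$ on the $N$ further pages are $\asymp1$. For $k\le N-2$, iterating~\eqref{eq:sqrt} along the path gives
\[
\abs{\log z^k_{v_k}}\le C,\qquad\log z^*_{v_k}\ge2^{-k-1}\log N-C .
\]
This proves the first claim. For PageRank, $x^k_{v_k}=1$, whereas the limit at $v_k$ is at least $\alpha^{k+1}(1-\alpha)N$.
\end{proof}

\section{The second eigenvalue}\label{sec:gap}

In this section we are in case (T) or (N), and $y$ is the centered HOTS vector. Let $J$ be the Jacobian of one step of Algorithm~\ref{alg:hots} at $y$, in logarithmic coordinates. Let $\lambda$ be the largest modulus of its eigenvalues other than the simple eigenvalue $1$. This is the rate studied and measured in~\cite{Fercoq}.

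Put $\langle x,x'\rangle_d=\sum_id_ix_ix_i'$. A step adds $\frac12\log(I_i/O_i)$ to $\log y_i$, so $J=\mathrm{Id}-\frac12nW\diag(d)^{-1}\nabla^2\theta$. The corresponding Jacobian of $G_c$ is $P=\frac12\diag(d)^{-1}(\rho+\rho^T)$. Both matrices are self-adjoint for $\langle\cdot,\cdot\rangle_d$, and
\begin{align*}
2\langle x,(\mathrm{Id}-J)x\rangle_d&=H(x),\\
2\langle x,(\mathrm{Id}-P)x\rangle_d&=Q(x):=\sum_{i,j}\rho_{ij}(x_i-x_j)^2+c\sum_i(y_i+y_i^{-1})x_i^2 .
\end{align*}
Flow conservation reads
\begin{equation}\label{eq:cons}
\sum_j\rho_{ij}-\sum_j\rho_{ji}=c(y_i^{-1}-y_i).
\end{equation}
It implies that $\mu=\gamma(m_--m_+)$ in~\eqref{eq:H}. Differentiating~\eqref{eq:H} and using~\eqref{eq:cons} again, we obtain
\begin{equation}\label{eq:JP}
(\mathrm{Id}-J)x=(\mathrm{Id}-P)\Big(x-\frac{m_++m_-}2\one\Big)-(1+2\gamma)\frac{m_+-m_-}2\,\beta,\qquad\beta_i=\frac{c(y_i-y_i^{-1})}{2d_i}.
\end{equation}
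In particular, $Jx=Px$ whenever $m_+=m_-=0$.

\begin{lemma}\label{lem:outlier}
Suppose that the spectral radius of $P$ is at most $1-g$, with $g>0$, and that $nW(m_+-m_-)^2\le L\,H(x)$ for all $x$. Then $1/(1-\lambda)\le C(1/g+L)$.
\end{lemma}

\begin{proof}
Since $H\le Q$, all eigenvalues of $J$ are at least $-(1-g)$. Let $Jx=(1-s)x$ with $s>0$ and $\norm x_d=1$. Then $\langle x,\one\rangle_d=0$ and $H(x)=2s$. The matrix $(\mathrm{Id}-P)^{-1}$ is nonnegative and has norm at most $1/g$. As $\abs\beta\le(\mathrm{Id}-P)\one$, the entries of $(\mathrm{Id}-P)^{-1}\beta$ lie in $[-1,1]$. Also $\norm\one_d^2=(1+\gamma)nW$. Applying $(\mathrm{Id}-P)^{-1}$ to~\eqref{eq:JP}, we get
\[
1\le\Big\lVert x-\frac{m_++m_-}2\one\Big\rVert_d\le\frac sg+C\abs{m_+-m_-}\sqrt{nW}\le\frac sg+C\sqrt{Ls}.
\]
One of the last two terms is at least $1/2$.
\end{proof}

An \emph{isolated pair} consists of two distinct pages $a,b$ with $M_{ab}=M_{ba}=1$ and no other incoming link.

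\begin{theorem}\label{thm:gap}
In case (N) with $\nu>0$, we have $1-\lambda\ge c/C$. If there is an isolated pair, then $1-\lambda\le c/(1+c)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:super} at the fixed point, the spectral radius of $P$ is at most $1-g$ with $g=c/(2+3c)$. To find $L$, we split the flow $cy_j$ that teleports from page $j$ according to its previous step:
\[
q_{ij}=\rho_{ij}\frac{cy_j}{d_j}=\frac{cM_{ij}y_i}{d_j},\qquad q'_j=\frac{c^2}{d_j},\qquad\sum_iq_{ij}+q_j'=cy_j .
\]
Since $d_j\ge\max(cy_j,c/y_j)\ge c$, we have
\[
q_{ij}\le\rho_{ij},\qquad\sum_jq_{ij}\le y_i,\qquad q_j'\le\min(cy_j,c/y_j).
\]
The last bound gives $(m_+-m_-)^2\sum_jq'_j\le2H(x)$. Next, write
\[
\mu=(x_i-m_+)-(x_j-m_+)-(x_i-x_j-\mu)
\]
and apply the triangle inequality in $L^2(q)$. If $H_1,H_2$ are the first two sums in~\eqref{eq:H}, we find
\[
\mu^2\sum_{i,j}q_{ij}\le\big(\sqrt{H_1}+(1+c^{-1/2})\sqrt{H_2}\big)^2\le(3+2/c)H(x).
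\]
The total mass of $q$ and $q'$ is $ncS=\gamma nW$, and $\mu^2=\gamma^2(m_+-m_-)^2$. Since $c\le\gamma$, Lemma~\ref{lem:outlier} applies with $L=C/c$ and gives the first claim.

On an isolated pair, $y_a=y_b$ by uniqueness, and then $y_a=1$ by~\eqref{eq:cons}. So $d_a=d_b=1+c$. The vector $x$ equal to $1$ at $a$, $-1$ at $b$ and $0$ elsewhere has $m_\pm=0$. Hence $Jx=Px=-x/(1+c)$.
\end{proof}

Theorems~\ref{thm:cnu} and~\ref{thm:gap} yield the following criterion.

\begin{corollary}
Fix $\alpha$ and consider, in case (N), a family of matrices each of which has an isolated pair. Then $\sup\lambda<1$ over the family if and only if $\inf\nu>0$.
\end{corollary}

The slowdown also occurs on strongly connected graphs, and with a positive eigenvalue, so that damping the iteration does not remove it.

\begin{counterex}\label{cex:star}
Take a star on $n$ pages, add two disjoint edges between leaves, and let every edge be a link in both directions. In case (N), for every fixed $\alpha$, we have $1-\lambda=\Theta(n^{-1/2})$ as $n\to\infty$.
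\end{counterex}

\begin{proof}
Let $h$ be the hub and $N=n-1$. The vector equal to $\sqrt N$ at $h$ and $1$ elsewhere has $e^\theta=O(n^{-1/2})$. So $WS^{2\gamma}=O(n^{-1/2})$ at the HOTS vector. By symmetry, the $N-4$ ordinary leaves have a common score $y_l$, and
\[
nW\ge(N-4)\Big(\frac{y_l}{y_h}+\frac{y_h}{Ny_l}\Big)\ge\frac{2(N-4)}{\sqrt N}.
\]
We deduce in turn that $W=\Theta(n^{-1/2})$, $S=\Theta(1)$, $c=\Theta(n^{-1/2})$, $y_l=\Theta(1)$ and $y_h=\Theta(\sqrt n)$. Theorem~\ref{thm:gap} gives the lower bound on $1-\lambda$.

The four other leaves have a common score $y_a$, and
\[
d_a-\frac12=y_a\Big(\frac1{2y_h}+c\Big)=\frac1{y_a}\Big(\frac{y_h}N+c\Big).
\]
Multiplying the two expressions shows that $d_a-1/2=\Theta(n^{-1/2})$. Let $x$ equal $1$ on one added edge, $-1$ on the other and $0$ elsewhere. Then $m_\pm=0$ and $Jx=Px=x/(2d_a)$.
\end{proof}

\section{Comparison with Tomlin's algorithm}\label{sec:classical}

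Without normalization, a second obstruction appears. It is measured by the density
\[
\Gamma=\max_{\emptyset\ne U\subseteq[n]}\frac1{\abs U}\sum_{i,j\in U}A_{ij}.
\]

\begin{theorem}\label{thm:classical}
In case (T) with $\nu>0$,
\[
\frac1{1-\lambda}\le\Big(\frac{2+\bar D}\nu\Big)^C(\Gamma+\log^2n).
\]
If a connected component of the graph is the complete bipartite graph $K_{k,k}$ with links in both directions, then $1/(1-\lambda)\ge k/(\gamma\bar D)$.
\end{theorem}

\begin{proof}
Let $p=\log y$ and $R=\norm p_\infty$. The largest entry $b\ge1$ of $y$ satisfies $b^2\le1+nb/c$, and so does the largest entry of $y^{-1}$. Hence $R\le\log(1+n/c)$.

Given $x$, put $s_{ij}=\min(x_i^2,x_j^2)$ and $T=\sum_{i,j}\rho_{ij}\abs{x_i^2-x_j^2}$. The Cauchy--Schwarz inequality gives $T\le2\sqrt{Q(x)}\,\norm x_d$. By~\eqref{eq:cons},
\[
\sum_{i,j}\rho_{ij}(p_ix_i^2-p_jx_j^2)=c\sum_ip_i(e^{-p_i}-e^{p_i})x_i^2\le0 .
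\]
Therefore $\sum\rho_{ij}(p_i-p_j)s_{ij}\le RT$. Since $te^t\ge e^t-1$, we have $\rho_{ij}(p_i-p_j)\ge\rho_{ij}-A_{ij}$. Integrating over the level sets of $x^2$ gives $\sum A_{ij}s_{ij}\le\Gamma\sum x_i^2\le\Gamma Q(x)/(2c)$. Altogether,
\[
\norm x_d^2\le\sum_{i,j}\rho_{ij}s_{ij}+T+Q(x)\le\Big(1+\frac\Gamma{2c}\Big)Q(x)+2(R+1)\sqrt{Q(x)}\,\norm x_d .
\]
So $\norm x_d^2\le(2+\Gamma/c+4(R+1)^2)Q(x)$. As $P$ is nonnegative, its spectral radius is its largest eigenvalue. It is thus at most $1-g$, with $1/g=4+2\Gamma/c+8(R+1)^2$.

Next, $c(m_+-m_-)^2\sum_i\min(y_i,1/y_i)\le2H(x)$, and $\sum_i\min(y_i,1/y_i)\ge n/(2S)$ by the Cauchy--Schwarz inequality. So Lemma~\ref{lem:outlier} applies with $L=4S^2/\gamma$. Lemma~\ref{lem:sublevel} then gives the upper bound.

On the component $K_{k,k}$, symmetry and~\eqref{eq:cons} give $y_i=1$ and $d_i=k+c$. The vector equal to $\pm1$ on the two sides is an eigenvector of $J$ with eigenvalue $-k/(k+c)$. We conclude with $c\le\gamma\bar D$.
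\end{proof}

For example, take the disjoint union of a directed cycle and of $K_{k,k}$ with $k=\lfloor\sqrt n\rfloor$. Then $\nu=1$ and $\bar D\le3$. The gap of Tomlin's algorithm is $\Theta(n^{-1/2})$, while that of normalized HOTS is bounded below.

\section{Normalized HOTS scores on large graphs}\label{sec:limit}

We return to case (N). Let $y^{c,k}=G_c^k(\sigma\one)$, with $\sigma=c/(1+c)$. Since $c/(c+1/\sigma)\ge\sigma^2$ and $G_c$ is monotone, this sequence is nondecreasing in $k$. It is defined on any locally finite directed graph, and we denote its limit by $Y^c$. On a finite graph, $Y^c=y^c$.

\begin{lemma}\label{lem:average}
On every finite graph and for all $k\ge1$,
\[
0\le\frac1n\sum_i(y_i^c-y_i^{c,k})\le\frac{c+1/\sigma}{c\,\sigma^3k}.
\]
\end{lemma}

\begin{proof}
The sequence $a_k=S_-(y^{c,k})-S_+(y^{c,k})$ is nonincreasing. It bounds the mean error, because $y^{c,k}\le y^c$ and $y^c$ is centered. With $y=y^{c,k}$ and $y'=y^{c,k+1}$,
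\[
cna_k=\sum_i(I_i-O_i)=\sum_i\frac{(My^{-1})_i+c}{y_i}\big((y_i')^2-y_i^2\big)\le\frac{c+1/\sigma}\sigma\sum_i\big((y_i')^2-y_i^2\big).
\]
We sum over $k$ and use~\eqref{eq:fixedbounds}.
\end{proof}

Let $(\mathcal G,o)$ be a random rooted locally finite directed graph. Finite graphs $\mathcal G_n$ \emph{converge locally}~\cite{BS} to $(\mathcal G,o)$ if, for every radius, the ball around a uniform page converges in law to the ball around $o$. Distances ignore the directions of the links, but the balls record them.

\begin{theorem}\label{thm:local}
Suppose that $\mathcal G_n$ converges locally to $(\mathcal G,o)$, and that with positive probability a directed walk of length $\ell$ starts at $o$. Then $\nu(\mathcal G_n)$ has a positive limit, and the teleportation weights $c_n$ in case (N) converge to some $c>0$. The centered HOTS score of a uniform page converges in law to $Y_o^c$.
\end{theorem}

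\begin{proof}
The number $\nu$ is the mean of $(\hat M^\ell\one)_i$, which is a bounded function of a ball around $i$. So it converges, and its limit is positive. By Theorem~\ref{thm:cnu}, $c_n$ eventually stays in a compact subset of $(0,\infty)$.

Let $b_n\to b>0$. The entries of $y^{b,k}$ and $M^Ty^{b,k}$ at a page depend only on a ball around it, and continuously on $b$. Lemma~\ref{lem:average} bounds the mean error of $y^{b_n,k}$ uniformly in $n$. It also bounds that of $M^Ty^{b_n,k}$, since $M\one\le\one$. Hence the pair $(y^{b_n},M^Ty^{b_n})$ at a uniform page converges in law to $(Y_o^b,(M^TY^b)_o)$, and this holds jointly for two such sequences. By~\eqref{eq:fixedbounds}, the quantities $y_i$, $1/y_i$ and $(M^Ty)_i/y_i\le(b_n+1/\sigma)y_i$ are bounded in mean square at $y=y^{b_n}$. So their means converge:
\[
S(y^{b_n})\to S^b:=\E Y^b_o=\E(1/Y_o^b),\qquad W(y^{b_n})\to W^b:=\E\big((M^TY^b)_o/Y_o^b\big).
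\]
In particular, every limit point $b$ of $(c_n)$ satisfies $bS^b=\gamma W^b$.

It remains to show that two limit points $b,b'$ are equal. On $\mathcal G_n$, put $y=y^b$, $y'=y^{b'}$ and $z=\sqrt{yy'}$. The vector $y$ is the HOTS vector for the parameter $\gamma_n=bS(y)/W(y)$, which tends to $\gamma$. Since $\log(S_+S_-)$ is bounded at $y$ and $z$, it follows that $\theta(\log y)\le\theta(\log z)+o(1)$. The same holds for $y'$. The Cauchy--Schwarz inequality for $W$ and $S_-$ gives
\[
\theta(\log z)\le\frac{\theta(\log y)+\theta(\log y')}2+\gamma\log\frac{S_+(z)}{\sqrt{S(y)S(y')}} .
\]
In the limit, $\E(Y_o^bY_o^{b'})^{1/2}\ge(\E Y_o^b\,\E Y_o^{b'})^{1/2}$. So $Y_o^b$ and $Y_o^{b'}$ are almost surely proportional. Each has the same mean as its inverse, so they are equal. Then $\frac1n\sum_i\abs{y_i-y_i'}\to0$, and likewise for $M^Ty-M^Ty'$. Hence $S^b=S^{b'}$ and $W^b=W^{b'}$, which gives $b=b'$.
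\end{proof}

We end with the tree that describes the directed configuration model with independent degrees. Let $D^-$ and $D^+$ be nonnegative integer random variables with the same finite positive mean. The root has in-degree $D^-$ and out-degree $D^+$. A node that links to its parent has in-degree distributed as $D^-$ and out-degree distributed as the size-biased version of $D^+$. For a node to which its parent links, the roles are exchanged. All degrees are independent and count the link with the parent. This tree satisfies the assumption on $(\mathcal G,o)$ in Theorem~\ref{thm:local}.

\begin{theorem}\label{thm:tail}
On this tree, suppose that $\Prob(D^->t)$ is regularly varying with index $-\tau$, where $\tau>1$. Then for every $c>0$ there is $\kappa\in(0,\infty)$ such that
\[
\Prob(Y_o^c>t)\sim(\kappa/c)^\tau\,\Prob(D^->t^2)\qquad\text{as }t\to\infty .
\]
\end{theorem}

\begin{proof}
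Write $Y=Y^c$, and let $1,\dots,N$ be the nodes that link to $o$. For $b\in[\sigma,\infty]$, run the increasing iteration on the subtree of such a node $j$, with the score of $o$ frozen at $b$. Let $X_j^b$ be $M_{jo}$ times the limit at $j$. For each $b$, these variables are independent, identically distributed and independent of the degrees of $o$. By monotonicity, $X_j^b\uparrow X_j^\infty$ as $b\to\infty$, and
\[
M_{jo}Y_j\le X_j^\infty,\qquad M_{jo}Y_j\ge X_j^b\ \text{ on the event }\{Y_o\ge b\}.
\]
Set $\kappa=\E X_1^\infty>0$.

Choose $s\in(\tau+1,2\tau)$. Define $U^0=\one$ and $(U_i^{k+1})^2=1+c^{-1}\sum_{j\to i}U_j^k$. Then $X_1^\infty\le\sup_kU_1^k$. The nodes from which node $1$ can be reached form a Galton--Watson tree with offspring $D^-$. So Minkowski's inequality in $L^{s/2}$ gives
\[
\norm{U_1^{k+1}}_s^2\le1+c^{-1}\norm{D^-}_{s/2}\norm{U_1^k}_s .
\]
As $s/2<\tau$, these norms are bounded. Since $U_1^k$ is nondecreasing in $k$, the variable $X_1^\infty$ has a finite moment of order $s$.

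For the upper bound, we use $Y_o^2\le1+c^{-1}\sum_{j\le N}X_j^\infty$. With $x=c(t^2-1)$ and $\varepsilon\in(0,1)$,
\[
\Prob(Y_o>t)\le\Prob\big(N>(1-\varepsilon)x/\kappa\big)+\Prob\Big(\sum_{j\le(1-\varepsilon)x/\kappa}X_j^\infty>x\Big).
\]
The Fuk--Nagaev inequality~\cite{Nagaev} states that a sum of $k$ independent copies of a centered variable with a finite moment of order $s\ge2$ exceeds $u>0$ with probability at most $a(ku^{-s}+e^{-u^2/(ak)})$, where $a$ depends only on $s$ and the law. The last term above is therefore $O(x^{1-s})=o(\Prob(D^->x))$.

For the lower bound, condition on $N$ and let $N\to\infty$. Since $Y_o^2\ge\sigma\sum_jM_{jo}/(c+1/\sigma)$, the score $Y_o$ tends to infinity in probability. Every node $l$ to which $o$ links has $Y_l^2\ge Y_o/(D^+(c+1/\sigma))$, and the out-degree $D^+$ of $o$ is independent of $N$. Hence $(MY^{-1})_o\to0$ in probability. Apply the law of large numbers to the $X_j^b$, with $b$ large and fixed. The fixed point equation at $o$ then gives
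\[
\Prob\big(Y_o^2>(1-\varepsilon)\kappa N/c\ \big|\ N\big)\to1 .
\]
So $\Prob(Y_o>t)\ge(1-o(1))\,\Prob\big(N>ct^2/((1-\varepsilon)\kappa)\big)$. We conclude by regular variation, letting $\varepsilon\to0$.
\end{proof}

\end{document}
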